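# Spectral Graph Neural Networks Confuse up to $n^{n/4+o(n)}$ Graphs with a Simple Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph neural networks, and every fixed level of the Weisfeiler–Leman (WL) hierarchy, fail to separate some pairs of graphs with distinct eigenvalues. We ask how many such graphs a model can confuse at once. For the Eigenspace Projection GNN (EPNN), the answer on $n$ nodes is $n^{n/4+o(n)}$. For its equivariant variant equiEPNN, the answer drops to $2^{n-o(n)}$, and it stays there for $k$-WL at every fixed $k\ge3$. Along the way we prove that equiEPNN separates exactly the same simple spectrum graphs as 3-WL. Our upper bounds hold for all real symmetric matrices with distinct eigenvalues. The matching lower bounds are attained by adjacency matrices of connected unweighted graphs.

## 1 Introduction

Many graph neural networks (GNNs) use the eigenvectors of a graph matrix as features. EPNN [2] bounds the expressive power of a large family of these models. Hordan, Bechler-Speicher, Lifshitz and Dym [1] showed that EPNN is incomplete even when the eigenvalues are distinct, so that each eigenvector is determined up to sign. They also introduced a stronger model, equiEPNN, which updates the eigenvectors themselves. It has since been shown that no fixed level of the WL hierarchy is complete on simple spectrum graphs [4, 5].

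All of these models are thus incomplete, and pairs of counterexamples say little about how they compare. A model that loses one bit of its input has such a pair, and so does a model that loses nearly everything. We therefore ask:

> *How many non-isomorphic simple spectrum graphs on $n$ nodes can receive the same representation?*

Direct sums of a fixed counterexample, with shifted spectra, give $2^{cn}$ weighted graphs for a small constant $c$. Since there are only $n$ eigenvector signs, one might expect a loss of at most $n$ bits. This is false for EPNN, and true for equiEPNN.

Our contributions are the following.

1. We prove that EPNN loses $(\frac14+o(1))\,n\log_2n$ bits in the worst case (Theorem 1).
2. We prove that equiEPNN is exactly as expressive as 3-WL on simple spectrum graphs (Theorem 2).
3. We prove that equiEPNN loses at most $n$ bits, and that every fixed level of the WL hierarchy loses at least $n-o(n)$ bits in the worst case (Theorem 3).

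## 2 Related work

### 2.1 Spectral invariant GNNs

Zhang, Zhao and Maron [2] placed EPNN strictly between 1-WL and 3-WL, and Gai et al. [3] described it by homomorphism counts. Arvind et al. [6] studied a closely related hierarchy of spectral invariants. For equiEPNN, the results of [1] are that it is stronger than EPNN and still incomplete. They do not determine its expressive power.

### 2.2 Expressivity on simple spectrum graphs

Isomorphism of simple spectrum graphs is decidable in polynomial time, by work of Leighton and Miller and of Babai, Grigoryev and Mount [7]. Hordan, Dym and Seppelt [4] gave a complete canonicalization, and constructed pairs of simple spectrum multigraphs that $k$-WL cannot separate. Maehara [5] proved that homomorphism counts from graphs of bounded treewidth are incomplete on simple spectrum graphs. These incompleteness results concern pairs. We know of no earlier nontrivial upper bound on the size of an equivalence class in this setting.

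### 2.3 Equivalence classes of WL tests

Bamberger [8] used graph covers to bound the size of 1-WL classes from below, with no condition on the spectrum. Fuhlbrück, Köbler and Verbitsky [9] analyzed 3-WL on color classes of size four through partial linear spaces.

We borrow three ideas. The sign patterns in a stable color class form a coset over $\mathbb F_2$; this underlies the classical isomorphism test and [4], and we rederive it in Lemma 1. Our graphs use a version of the Cai–Fürer–Immerman gadget [10], and our circuits of depth zero extend the partial linear spaces of [9]. Appendix A.5 uses the standard boundary argument for parity constraints, as in [11].

## 3 Problem statement

### 3.1 Spectral graph decomposition

A *graph* is a real symmetric $n\times n$ matrix $A$. It is *unweighted* if it is the adjacency matrix of a simple graph. It has a *simple spectrum* if its eigenvalues $\vec\lambda=(\lambda_1>\dots>\lambda_n)$ are distinct.

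Let $V$ be an orthogonal matrix whose columns $v^{(q)}$ are the corresponding eigenvectors. Write $V_i$ for its rows, and $P_q=v^{(q)}v^{(q)T}$. Two simple spectrum graphs are isomorphic exactly when their eigenvalues agree and their matrices $V$ agree up to row order and column signs. The symbol $\odot$ denotes the entrywise product, and logarithms are in base 2.

### 3.2 EPNN and equivariant EPNN

Following [1], equiEPNN starts from $h_i=V_i\odot V_i$ and $v_i=V_i$. Each layer simultaneously performs

$$
\begin{aligned}
h_i&\leftarrow \mathrm{UPDATE}_1\big(h_i,\vec\lambda,\{\!\{(h_j,v_i\odot v_j):j\in[n]\}\!\}\big),\\
v_i&\leftarrow v_i+\sum_j v_j\odot\mathrm{UPDATE}_2(h_i,h_j,v_i\odot v_j).
\end{aligned}
$$

The output is a function of the final multiset of the $h_i$. EPNN is the case $\mathrm{UPDATE}_2=0$.

As in [1], the depth is arbitrary, and so are the functions in each layer. A model *separates* two graphs if some choice gives them different outputs. The models receive all $n$ eigenvectors unless we say otherwise.

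### 3.3 Weisfeiler–Leman tests

We number the tests as in [1, 2]. Thus 3-WL is equivalent to the test that starts from $c(i,j)=(A_{ij},\delta_{ij})$ and repeatedly appends $\{\!\{(c(i,l),c(l,j)):l\in[n]\}\!\}$ to $c(i,j)$. Run it jointly on two graphs $A,A'$, and let $c^*$ be the stable coloring. The graphs are separated if some color occurs a different number of times in them.

For any coloring $c$ of the node pairs of $A$ and of $A'$, let $W(c)$ be the space of block diagonal matrices $M\oplus M'$ whose entries within the blocks are a function of the color. We use two standard facts [12].

- **(W1)** $W(c^*)$ contains $I$ and $A\oplus A'$, and is closed under products and transposition. Also, $c^*(i,j)$ determines $c^*(i,i)$ and $c^*(j,j)$, and $c^*(i,i)$ determines $\{\!\{c^*(i,j):j\in[n]\}\!\}$.
- **(W2)** If $W(c)$ contains $I$ and $A\oplus A'$ and is closed under products, then $c$ refines $c^*$.

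### 3.4 Measuring incompleteness

**Definition 1** (Ambiguity). $\mathrm{Amb}_{\mathcal F}(n)$ is the largest size of a set of pairwise non-isomorphic simple spectrum graphs, all of the same order $n'\le n$, no two of which are separated by the model $\mathcal F$.

A complete model has ambiguity 1. In general, $\log\mathrm{Amb}_{\mathcal F}(n)$ is the number of bits that must be added to the output, in the worst case, to identify the graph.

## 4 On the ambiguity of spectral graph neural networks

### 4.1 How incomplete is EPNN?

**Theorem 1** (Ambiguity of EPNN).
$$
\tfrac14n\log n-O(n\log\log n)\ \le\ \log\mathrm{Amb}_{\mathrm{EPNN}}(n)\ \le\ \tfrac14n\log n+\tfrac32n .
$$
*The lower bound is attained by connected unweighted graphs.*

We begin with the upper bound, which reduces to a counting problem about orthogonal matrices.

**Definition 2** (Flat signing). A *flat signing* of a matrix $Q$ assigns $\varepsilon_{aq}\in\{\pm1\}$ to each nonzero entry, so that $\varepsilon_{aq}\varepsilon_{aq'}\varepsilon_{bq}\varepsilon_{bq'}=1$ whenever all four entries are nonzero.

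**Lemma 1.** *Each $V$ has a factorization $V=UQ$ with the following properties.*

1. *$U$ and $Q$ have orthonormal columns. Each column $u_a$ of $U$ is supported on a single stable EPNN color class $C(a)$.*
2. *For each class $C$ and each $q$, at most one $a$ with $C(a)=C$ has $Q_{aq}\neq0$.*
3. *If EPNN does not separate $V'$ from $V$, then after reordering its rows, $V'$ has the same node colors as $V$, and $V'=U(\varepsilon\odot Q)$ for a flat signing $\varepsilon$ of $Q$.*

*Proof.* Take any such $V'$, possibly $V$ itself. Run EPNN with injective updates on both inputs until the joint partition is stable. Reorder the rows of $V'$ so that the colors agree. For any classes $C,D$, the multiset $\{\!\{V_i\odot V_j:j\in D\}\!\}$ is then independent of $i\in C$, and is the same for $V'$.

The rows in $C$ have the same absolute values in both matrices. Let $S_C$ be their support. For $R\subseteq S_C$ and $i\in C$, put $\sigma_R(i)=\prod_{q\in R}\operatorname{sign}V_{iq}$, and define $\sigma'_R$ from $V'$ in the same way. For $R\subseteq S_C\cap S_D$, the number
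$$
\sigma_R(i)\sum_{j\in D}\sigma_R(j)\tag{1}
$$
is independent of $i\in C$, and is unchanged when $\sigma$ is replaced by $\sigma'$.

Take $D=C$. If (1) vanishes, then $\sigma_R$ and $\sigma'_R$ both sum to zero on $C$. Otherwise both are constant on $C$. The sets $R$ of the second kind form a group $L_C$ under symmetric difference, and $R\mapsto\sigma_R\sigma'_R$ is a character of $L_C$. Extending it to all subsets, we can write it as $R\mapsto\prod_{q\in R}s_{C,q}$ for a sign vector $s_C$.

The sign patterns of the rows $s_C\odot V_i$ and of the rows $V'_i$, for $i\in C$, now have the same Fourier coefficients on $\{\pm1\}^{S_C}$. So after reordering within $C$, we have $V'_i=s_C\odot V_i$. Moreover, (1) gives
$$
\prod_{q\in R}s_{C,q}=\prod_{q\in R}s_{D,q}\qquad\text{for }R\in L_C\cap L_D.\tag{2}
$$

For distinct $q,q'\in S_C$, the restrictions of $v^{(q)}$ and $v^{(q')}$ to $C$ are proportional if $\{q,q'\}\in L_C$, and orthogonal otherwise. Choose one unit vector $u_a$ for each direction that occurs in each class. This gives a factorization satisfying items 1 and 2, which depends only on $V$.

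Finally, put $\varepsilon_{aq}=s_{C(a),q}$, so that $V'=U(\varepsilon\odot Q)$. If rows $a,b$ of $Q$ are both nonzero in columns $q\ne q'$, then $\{q,q'\}\in L_{C(a)}\cap L_{C(b)}$. Hence $\varepsilon$ is flat by (2). ∎

**Lemma 2.** *Let $Q$ have at most $n$ rows, and nonzero pairwise orthogonal columns. Up to negating columns, $Q$ has at most $2^{3n/2}n^{n/4}$ flat signings.*

*Proof.* Let $\phi(Q)$ be the logarithm of the number of flat signings, minus the number of columns. We must show $\phi(Q)\le\frac14n\log n+\frac32n$.

The *size* of a column is the size of its support. Repeatedly pick a column $q$ of largest size. Form a graph on its support by joining two rows if some other column is nonzero in both.

- If this graph is connected, **delete** the column. Flatness determines its signs from those of the other columns, up to one global sign. So $\phi$ does not decrease.
- Otherwise, partition the support into nonempty sets $X,Y$ with no edge between them. **Split** the column into two *pieces*, its restrictions to $X$ and to $Y$. Flat signings remain flat, so $\phi$ decreases by at most 1.

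In a split, any other column meets $X\cup Y$ only in $X$ or only in $Y$. It is therefore orthogonal to both pieces. So the columns stay orthogonal, and there are never more than $n$ of them. The process ends with no columns and $\phi=0$. Hence $\phi(Q)$ is at most the number of splits.

Before a split, each pair of rows in $X\times Y$ shares a column. Afterwards it never shares one again. Thus $\sum|X||Y|\le\binom n2$, where the sum is over all splits. In particular, fewer than $n/2$ splits have both pieces of size at least $\sqrt n$.

To count the other splits, assign the interval $[\log x,\log s)$ to a piece of size $x$ that is cut from a column of size $s$. If this interval contains $\tau$, then the piece is present at the first moment when all columns have size at most $2^\tau$. So each $\tau$ lies in at most $n$ intervals. The total length of the intervals inside $[0,\log(4\sqrt n)]$ is therefore at most $\frac12n\log n+2n$.

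Consider a split with sizes $s=x+y$ and $x<\sqrt n$. If $s\le4\sqrt n$, it contributes length $\log(s^2/xy)\ge2$. Otherwise it contributes at least $\log(4\sqrt n/x)\ge2$. There are thus at most $\frac14n\log n+n$ such splits. ∎

*Proof of the upper bound in Theorem 1.* A graph that EPNN does not separate from $A$ has the same eigenvalues as $A$. By Lemma 1, its isomorphism class is determined by a flat signing of $Q$, up to negating columns. Apply Lemma 2. ∎

*Proof idea for the lower bound.* We build a matrix on which the splitting process is nearly extremal. Take a circuit of $2\times2$ Hadamard gates with width about $n$ and depth about $\frac12\log n$, and put an arbitrary sign on every wire. After accounting for redundant choices, each of the roughly $\frac14n\log n$ gates contributes one bit. We wire the circuit so that the paths leaving any two sources merge in at most one place. The wire signs then affect a pair of sources through a single common sign, which we hide from EPNN by replacing each source with a block of nodes. The full proof, including the passage to unweighted graphs, is in Appendices A.1–A.4.

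**Remark.** The upper bound and its proof also apply to truncated inputs $V\in\mathbb R^{n\times K}$ with orthonormal columns. Orthogonality is essential. Take a projective plane with $K$ points, sign the incidence vector $w_L$ of each line arbitrarily, and use the $n=2K$ rows $\pm w_L$. Two lines share one point, so EPNN gives the same output for all $2^{\Theta(n^{3/2})}$ signings. Each is isomorphic to at most $n!\,2^K$ of the others.

### 4.2 equiEPNN is exactly as expressive as 3-WL

An equiEPNN layer keeps no state for pairs of nodes, and it overwrites its only copy of each eigenvector. On simple spectrum graphs it nevertheless matches 3-WL.

**Theorem 2** (Expressive power of equiEPNN). *Two simple spectrum graphs are separated by equiEPNN if and only if they are separated by 3-WL.*

*Proof.* Apply the same layers to both graphs. Let $x_q\in\mathbb R^{2n}$ collect the $q$-th coordinates of the current features $v_i$ of both graphs. For $y,z\in\mathbb R^{2n}$, write $[y,z]$ for the block diagonal part of $yz^T$. Put
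$$
G_q=[x_q,x_q],\qquad c(i,j)=(h_i,h_j,v_i\odot v_j).
$$
A layer replaces $x_q$ by $(I+M_q)x_q$, where the $M_q$ are arbitrary elements of $W(c)$.

**Suppose 3-WL does not separate the graphs.** The two blocks of any matrix in $W(c^*)$ have equal traces, so the graphs are cospectral. Initially $G_q=P_q\oplus P'_q$ is then a polynomial in $A\oplus A'$.

We claim that after every layer, $G_q\in W(c^*)$ and $h_i$ is a function of $c^*(i,i)$. This holds initially. If it holds before a layer, then $W(c)\subseteq W(c^*)$. By (W1), it then holds for the new $h_i$ and for $(I+M_q)G_q(I+M_q)^T$. Hence the outputs agree.

**Suppose equiEPNN does not separate the graphs.** They then have the same eigenvalues. Call a finite sequence of layers *good* if afterwards both matrices $(v_i)_{i\in[n]}$ are invertible and $c$ refines the initial pair coloring. The empty sequence is good. Choose a good sequence with the largest number of pair colors, and put $W=W(c)$. This space is closed under transposition. It contains every $P_q\oplus P'_q$, and hence $I$ and $A\oplus A'$.

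Append one layer with injective $\mathrm{UPDATE}_1$ and zero $\mathrm{UPDATE}_2$. By maximality, $W$ is unchanged. Since $I\in W$, exactly one of the pair colors seen by node $i$ is a diagonal color. So $h_i$ now determines $c(i,i)$. For a class $C$ of nodes with equal $h_i$, taken across both graphs, let $\Delta_C$ be the coordinate projection onto $C$. Multiplication by $\Delta_C$ on either side preserves $W$.

Fix $M\in W$ and $q$. Consider a further layer that replaces $x_q$ by $(I+\eta M)x_q$ and changes nothing else. For small $\eta$, distinct pair colors stay distinct and the sequence stays good. By maximality the partition is unchanged, so $(I+\eta M)G_q(I+\eta M)^T\in W$ for all small $\eta$. The coefficient of $\eta^2$ gives
$$
[y,y]\in W\qquad\text{for all }y\in Wx_q.\tag{3}
$$

We claim that $[y,z]\in W$ for all $y\in\Delta_CWx_q$ and $z\in\Delta_DWx_q$. Polarizing (3) gives $[y,z]+[z,y]\in W$.

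- If $C\ne D$, multiply this sum by $\Delta_C$ on the left and by $\Delta_D$ on the right.
- If $C=D$, then (3) shows that every vector in the linear space $\Delta_CWx_q$ has constant absolute value on $C$. Evaluation at one node of $C$ is thus injective on this space. So $y$ and $z$ are proportional, and $[y,z]=[z,y]$.

This proves the claim. Summing over $C$, $D$ and $q$, we obtain
$$
MSN\in W\quad\text{for all }M,N\in W,\qquad\text{where }S=\sum_qG_q .
$$
Taking $N=I$ repeatedly shows that $W$ contains all polynomials in $S$. The matrix $S$ is invertible because the sequence is good, so $S^{-2}\in W$. Therefore
$$
MN=(M\,S\,S^{-2})\,S\,N\in W .
$$
By (W2), $c$ refines $c^*$. Each color of $c$ occurs equally often in the two graphs, since otherwise one more layer would separate them. The same is then true of $c^*$. ∎

### 4.3 Do higher-order tests lose less?

In the worst case, they do not improve on the leading term.

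**Theorem 3** (Ambiguity of equiEPNN and $k$-WL). *Let $\mathcal F$ be equiEPNN, or $k$-WL for a fixed $k\ge3$. Then*
$$
n-O\!\left(\frac{n(\log\log n)^2}{\log n}\right)\ \le\ \log\mathrm{Amb}_{\mathcal F}(n)\ \le\ n .
$$
*The lower bound is attained by connected unweighted graphs.*

*Proof of the upper bound.* By Theorem 2 it suffices to treat 3-WL. Suppose it does not separate $A'$ from $A$. Then neither does EPNN, so Lemma 1 gives $V=UQ$ and $V'=U(\varepsilon\odot Q)$.

Let $a_1,q_1,\dots,a_l,q_l$ be a cycle in the bipartite graph of nonzero entries of $Q$, and put $a_{l+1}=a_1$. By items 1 and 2 of Lemma 1,
$$
\operatorname{tr}\big(\Delta_{C(a_1)}P_{q_1}\cdots\Delta_{C(a_l)}P_{q_l}\big)=\prod_{j=1}^lQ_{a_jq_j}Q_{a_{j+1}q_j}.
$$
The same formula holds for $A'$, with $\varepsilon\odot Q$ in place of $Q$.

By the first part of the proof of Theorem 2, each factor on the left, joined with its counterpart for $A'$, lies in $W(c^*)$. So the two traces agree, and $\varepsilon$ has product 1 around every cycle. It follows that $\varepsilon_{aq}=\mu_a\nu_q$ for some signs $\mu_a,\nu_q$. The signs $\nu_q$ do not affect $A'$, and there are at most $2^n$ choices of $\mu$. ∎

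The lower bound is proved in Appendix A.5.

In [1], the two networks are told apart by a pair of inputs with six eigenvectors. Dividing the lower bound of Theorem 1 by the upper bound of Theorem 3 shows how large the gap is on full eigendecompositions.

**Corollary 1.** *There are $n^{n/4-o(n)}$ connected unweighted simple spectrum graphs on at most $n$ nodes such that equiEPNN separates every two of them and EPNN separates none.*

## 5 Future work

Our upper bounds cover every symmetric graph matrix, while our lower bounds use the adjacency matrix. We have not determined the ambiguity for Laplacians of unweighted graphs. It would also be interesting to find the ambiguity at eigenvalue multiplicity two, where the coset structure in Lemma 1 and the dimension argument in Theorem 2 are no longer available.

## Appendix A: Proofs

Throughout, $n$ is large, and $g=2^r$ is the power of 4 with $2\log n\le g<8\log n$.

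### A.1 From signed matrices to unweighted graphs

Take $m$ *blocks* $C_1,\dots,C_m$, each a copy of $\mathbb F_2^r$. A *port* $a$ is a block together with a nontrivial character $\chi_a:\mathbb F_2^r\to\{\pm1\}$ of it. Each block has $g-1$ ports.

Let $B$ be a symmetric $\{0,\pm1\}$-matrix indexed by ports. Call $B$ *admissible* if it vanishes between ports of the same block, and for any blocks $C\ne D$ there is at most one nonzero entry $B_{ab}$ with $a$ at $C$ and $b$ at $D$.

For admissible $B$, define an unweighted graph $G(B)$ on the blocks and $m$ further nodes $p_1,\dots,p_m$.

- Join $x\in C$ and $y\in D$ if $B_{ab}\chi_a(x)\chi_b(y)=1$ for some ports $a$ at $C$ and $b$ at $D$.
- Join $p_j$ to all of $C_j$, and also to all of $C_{j+1}$ if $j<m$.

This graph is connected and has $m(g+1)$ nodes. Call a vector *even* if it is constant on each block. Call it *odd* if it lies in the span of the $\chi_a$, extended by zero.

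**Lemma 3.** *The adjacency matrix of $G(B)$ preserves the odd and the even vectors. On odd vectors it acts as $\frac g2B$. Its action on even vectors depends only on the zero pattern of $B$. If $B$ has a simple spectrum, so does $G(B)$.*

*Proof.* If $B_{ab}\ne0$, the adjacency matrix between the two blocks has entries $\frac12(1+B_{ab}\chi_a(x)\chi_b(y))$. Use the orthonormal basis formed by the $\chi_a/\sqrt g$ and the normalized indicators of $C_1,p_1,\dots,C_m,p_m$. In this basis the adjacency matrix is
$$
\tfrac g2B\ \oplus\ \sqrt g\,E,\qquad E=\Pi+\tfrac{\sqrt g}2Y .
$$
Here $\Pi$ is the adjacency matrix of the path on $2m$ nodes, and the $0/1$ matrix $Y$ records which blocks are joined. Note that $\sqrt g/2$ is an even integer.

Let $\theta$ be an eigenvalue of $E$. It is an algebraic integer. Delete the first row and the last column of $E-\theta I$. Modulo 2, the result is triangular with ones on the diagonal. Its determinant is thus $1+2\xi$ for an algebraic integer $\xi$, and this is nonzero. So $\theta$ has multiplicity one.

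Suppose $\sqrt g\,\theta$ were also an eigenvalue of $\frac g2B$. Then $\theta$ would be twice an algebraic integer, and $\det E$ would be even. But $\det E\equiv\det\Pi\equiv1\pmod 2$. ∎

**Lemma 4.** *Consider a family of admissible matrices with the same zero pattern and the same simple spectrum. Suppose each of their eigenvectors is nonzero on at most one port of each block. Then, for each $B$ in the family, at most $4^m(2g)^{rm}$ members $B'$ satisfy $G(B')\cong G(B)$.*

*Proof.* An isomorphism $\pi:G(B)\to G(B')$ matches unit eigenvectors with equal eigenvalues, up to sign. The $2m$ even eigenvectors are common to the family. So there are at most $4^m$ possible actions of $\pi$ on even vectors. This action determines the image of every block and of every $p_j$.

Suppose $\pi(C)=C'$. Every nontrivial character of $C'$ is proportional to the restriction of an odd eigenvector of $G(B')$. Its pullback under $\pi$ is therefore a character of $C$, up to sign. The pullbacks of the $r$ coordinate characters determine $\pi$ on $C$, which leaves at most $(2g)^r$ choices per block. Finally, $B$ and $\pi$ determine $B'$. ∎

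### A.2 Small signed graphs with disjoint spectra

**Lemma 5.** *There are at least $n$ symmetric $g\times g$ matrices with entries in $\{0,\pm1\}$ and zero diagonal, whose spectra are simple and pairwise disjoint, and whose eigenvectors have no zero entry.*

*Proof.* Let $d=g/2$. The field $\mathbb F_{3^d}$ has at least $3^{d-1}-2\cdot3^{d/2}$ elements of trace 1 and degree $d$. Choose one element $\theta$ from each of their Galois orbits. This gives at least $2^d\ge n$ elements. The minimal polynomials of all the $\theta$ and all the $-\theta$ are distinct, since $-\theta$ has trace $-1$.

The determinant of the bilinear form $\mathrm{Tr}(\gamma xy)$ is the norm of $\gamma$ times a nonzero constant. The norm is onto, so we can choose $\gamma$ to make the determinant 1. Nondegenerate symmetric forms over $\mathbb F_3$ are classified by dimension and determinant. So this form has an orthonormal basis, in which multiplication by $\theta$ is a symmetric matrix.

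Lift this matrix to a $\{0,\pm1\}$-matrix $M_\theta$. The characteristic polynomials of the $\pm M_\theta$ are distinct and irreducible modulo 3, and hence over $\mathbb Q$. The Galois conjugates of one eigenvector of $M_\theta$ form a basis, so that eigenvector has no zero entry.

The required matrices are $\begin{pmatrix}0&M_\theta\\M_\theta&0\end{pmatrix}$. Their eigenvalues are those of $\pm M_\theta$, and their eigenvectors are $(f,\pm f)$ for eigenvectors $f$ of $M_\theta$. ∎

### A.3 Circuits that EPNN cannot read

**Definition 3** (Circuit). A *circuit of depth $\ell\ge0$* is a directed graph with vertex layers $0,\dots,\ell+1$. Its edges are called *wires*, and a wire of *level* $j$ goes from layer $j$ to layer $j+1$.

Layer 0 consists of *sources*, each with $g-1$ outgoing wires. Layer $\ell+1$ consists of *sinks*, each with $g$ incoming wires. Every other vertex is a *gate*, with two incoming and two outgoing wires. A *route* is a directed path from a source to a sink. We require:

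- **(C1)** There is at most one route from a given source to a given sink.
- **(C2)** If two distinct sources reach more than one common sink, then there are fixed paths from these sources to a common gate with the following property. For every common sink, the two routes to it begin with these paths and coincide afterwards.

Every level has the same number $N$ of wires, which we call the *width*.

**Proposition 1.** *Suppose there is a circuit of depth $\ell$ and width at most $n/g$. Then there is a family $\mathcal G$ of pairwise non-isomorphic connected unweighted simple spectrum graphs, of a common order at most $n$, no two of which are separated by EPNN, with*
$$
\log|\mathcal G|\ \ge\ \big(\tfrac\ell2+1\big)\big(1-O(1/g)\big)\,n-O(nr^2/g).
$$

*Proof.* **Construction.** A disjoint union of circuits is a circuit. Take as many copies as possible such that the total width $N$ satisfies $N\frac{g+1}{g-1}\le n$. Then $N=(1-O(1/g))\,n$. Identify the sources with $m=N/(g-1)$ blocks, and the wires leaving a source with the ports of its block.

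Assign distinct matrices from Lemma 5 to the sinks, each indexed by the wires entering its sink. Let $\Gamma$ be their direct sum. For $1\le j\le\ell$, let $H_j$ be the orthogonal matrix, with rows indexed by level $j-1$ and columns by level $j$, that has a copy of $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ at each gate of layer $j$.

For any assignment $\omega$ of signs to the wires, let $\Omega_j$ be the diagonal matrix of the signs at level $j$. Define
$$
Q^\omega=\Omega_0H_1\Omega_1\cdots H_\ell\Omega_\ell,\qquad B^\omega=2^\ell\,Q^\omega\,\Gamma\,(Q^\omega)^T .
$$
If a route $\rho$ has first wire $a$ and last wire $w$, then (C1) gives $Q^\omega_{aw}=\pm2^{-\ell/2}\omega(\rho)$. Here $\omega(\rho)$ is the product of the signs along $\rho$, and the sign in front is independent of $\omega$. All other entries of $Q^\omega$ vanish.

**Admissibility.** The entry $B^\omega_{ab}$ is a sum of terms $\pm\Gamma_{ww'}$. There is one term for each pair of routes that start with $a,b$ and end with wires $w,w'$ at a common sink. Terms with $w=w'$ vanish. By (C1), no term survives within a block. By (C2), at most one survives between two distinct blocks. So $B^\omega$ is admissible, and its zero pattern is independent of $\omega$.

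Each $B^\omega$ has the simple spectrum of $2^\ell\Gamma$. Its eigenvectors are $Q^\omega f$, where $f$ is an eigenvector of $\Gamma$ and is supported at one sink. By (C1), $Q^\omega f$ is nonzero on at most one port of each block. Thus Lemmas 3 and 4 apply to the graphs $G(B^\omega)$.

**EPNN does not separate these graphs.** They have the same eigenvalues and the same even eigenvectors. Partition the nodes into the blocks and the singletons $\{p_j\}$. We claim that for any parts $C,D$, both $V_x\odot V_x$ and $\{\!\{V_x\odot V_y:y\in D\}\!\}$ are independent of $x\in C$ and of $\omega$. By induction on the layers, all EPNN features are then constant on parts and independent of $\omega$.

The even coordinates of $V_x\odot V_y$ are constant on $C\times D$. The odd coordinates vanish unless $C$ and $D$ are both blocks. Consider an odd eigenvector belonging to a sink $T$. It vanishes on $C$ if there is no route from $C$ to $T$. If there is a route $\rho$, with first wire $a$, then its restriction to $C$ is $\omega(\rho)\chi_a$ times a constant independent of $\omega$.

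- If $C=D$, each odd coordinate of $V_x\odot V_y$ is a fixed multiple of some $\chi_a(x+y)$. The claim follows.
- If $C\ne D$, we may assume they reach a common sink. By (C2), the first wires $a,b$ of the two routes $\rho,\rho'$ are the same for all common sinks, and so is the sign $\omega(\rho)\omega(\rho')$. The odd part of $V_x\odot V_y$ is therefore $\pm\chi_a(x)\chi_b(y)\,z$, where the sign is independent of $x,y$ and the vector $z$ is independent of $x,y,\omega$. As $y$ ranges over $D$, this equals $z$ half of the time and $-z$ half of the time. The claim follows again.

**Counting.** Suppose $B^\omega=B^{\omega'}$, and put $\delta=\omega\omega'$. Then $Q^\omega f=\pm Q^{\omega'}f$ for every eigenvector $f$ of $\Gamma$. Since $f$ has no zero entry at its sink, $\delta(\rho)$ depends only on the sink of $\rho$.

Two paths from sources to the same gate can be completed by the same continuation. So the product of $\delta$ along a path from a source depends only on its endpoint. These values, one for each gate and each sink, determine $\delta$. There are $(\ell+1)N$ wires, $\ell N/2$ gates and $N/g$ sinks. Hence there are at least $2^{\ell N/2+N-N/g}$ distinct matrices $B^\omega$. By Lemma 4, passing to isomorphism classes loses a factor of at most $2^{O(nr^2/g)}$. ∎

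### A.4 Proof of the lower bound in Theorem 1

**Lemma 6.** *For every $\ell\ge1$ there is a circuit of depth $\ell$ and width $4^\ell g^3(g-1)$.*

*Proof.* Let $\mathcal P_i$ be the space of polynomials over $\mathbb F_2$ of degree less than $i$, with $\mathcal P_0=\{0\}$. Consider the triples $(\alpha,\beta,\zeta)$ with
$$
\alpha\in\mathcal P_{\ell+r},\qquad\beta\in\mathcal P_{\ell+r}\setminus\mathcal P_\ell,\qquad\zeta\in\mathcal P_{2\ell+2r}/\mathcal P_\ell .
$$
There are $8^\ell g^3(g-1)$ of them, and they will be the routes. A triple has source $(\alpha,\zeta)$ and sink $(\beta,\zeta+\alpha\beta)$. All equations involving $\zeta$ are read modulo $\mathcal P_\ell$.

For $0\le i,j\le\ell$ with $i+j\le\ell+1$, write $(\alpha,\beta,\zeta)\equiv_{i,j}(\alpha',\beta',\zeta')$ if
$$
\alpha+\alpha'\in\mathcal P_i,\qquad\beta+\beta'\in\mathcal P_j,\qquad\zeta+\zeta'=(\alpha+\alpha')\beta .
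$$
Since $\mathcal P_i\mathcal P_j\subseteq\mathcal P_\ell$, we may replace $\beta$ by $\beta'$ in the last condition. So this is an equivalence relation, and its classes have size $2^{i+j}$.

The wires of level $j$ are the classes of $\equiv_{j,\ell-j}$. The gates of layer $j$ are the classes of $\equiv_{j,\ell+1-j}$. View sources and sinks as sets of triples too. Each wire of level $j$ is contained in one vertex of layer $j$ and in one vertex of layer $j+1$, and these are its endpoints.

A wire has $2^\ell$ triples. A gate, a source and a sink have $2\cdot2^\ell$, $(g-1)2^\ell$ and $g2^\ell$ triples, respectively. So the degrees and the width are as required.

**(C1).** The wires containing a given triple form a route. The $(g-1)2^\ell$ triples at a source have distinct sinks. By the degrees, that source has exactly $(g-1)2^\ell$ routes. Thus every route comes from a triple, and (C1) holds.

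**(C2).** The common sinks of distinct sources $(\alpha,\zeta)$ and $(\alpha',\zeta')$ correspond to the solutions $\beta$ of $(\alpha+\alpha')\beta=\zeta+\zeta'$. Suppose there are at least two. Then $\alpha\neq\alpha'$, and we put $j=\deg(\alpha+\alpha')+1$.

Any two solutions satisfy $(\alpha+\alpha')(\beta+\tilde\beta)\in\mathcal P_\ell$. Hence $j\le\ell$ and $\beta+\tilde\beta\in\mathcal P_{\ell+1-j}$. So on the route from either source, the wires of levels below $j$ do not depend on the solution. For each solution, the triples $(\alpha,\beta,\zeta)$ and $(\alpha',\beta,\zeta')$ lie in the same wire at every level from $j$ on. This proves (C2). ∎

Choose the largest $\ell$ with $4^\ell g^3(g-1)\le n/g$. Then $\ell=\frac12\log n-O(\log\log n)$, and Proposition 1 gives $\log|\mathcal G|\ge\frac14n\log n-O(n\log\log n)$. This completes the proof of Theorem 1. ∎

### A.5 Proof of the lower bound in Theorem 3

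By Theorem 2 it suffices to treat $k$-WL.

**The graphs.** For all $d,\gamma\ge3$, there is a $d$-regular graph of girth at least $\gamma$ on at most $4d^\gamma$ vertices [13]. Take $d=g(g-1)$ and $\gamma=8k+1$, and pass to the bipartite double cover. Split each left vertex into $g$ sources of degree $g-1$, and each right vertex into $g-1$ sinks of degree $g$. Neither step decreases the girth.

The result is a circuit of depth 0, with girth above $8k$ and width $g^{O(k)}\le n/g$. Proposition 1 gives a family of graphs $G(B^\omega)$ with $\log|\mathcal G|\ge n-O(nr^2/g)$, which is the required size. Here $B^\omega_{ab}=\omega_a\omega_b\Gamma_{ab}$. It remains to show that $k$-WL does not separate $G(\Gamma)$ from $G(B^\omega)$.

**The game.** We use the bijective game with $k$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. If Duplicator can keep the pebbled map a partial isomorphism forever, then $k$-WL does not separate the graphs [10, 14].

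**Short parity constraints.** Call a set $Z$ of wires *balanced* if it has even degree at every sink. Let $\chi_{Z,C}$ be the product of the characters of its wires at the source $C$, and put
$$
\partial Z=\{C:\chi_{Z,C}\ne1\}.
$$

Suppose a balanced set $Z$ touches at most $4k$ sources. By the girth, it is a forest. Its leaves lie in $\partial Z$. Any source that it touches outside $\partial Z$ has degree at least 3, because the characters at a source are distinct and nontrivial. A forest has no more vertices of degree at least 3 than it has leaves. So $Z$ touches at most $2|\partial Z|$ sources.

For a set $S$ of at most $k$ sources, let $\mathcal Z(S)$ consist of the balanced sets that touch at most $2k$ sources and have $\partial Z\subseteq S$. By the previous paragraph, $\mathcal Z(S)$ is a group under symmetric difference, and $\mathcal Z(\emptyset)$ is trivial. Call a tuple $(\tau_C)_{C\in S}$ of elements of $\mathbb F_2^r$ *consistent* if
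$$
\prod_{a\in Z}\omega_a\cdot\prod_{C\in S}\chi_{Z,C}(\tau_C)=1\qquad\text{for all }Z\in\mathcal Z(S).\tag{4}
$$
The empty tuple is consistent, and restrictions of consistent tuples are consistent.

If $|S|<k$, a consistent tuple extends to any further source $D$. Indeed, the left side of (4) is a character of $\mathcal Z(S\cup\{D\})$. It is trivial on $\mathcal Z(S)$, which is the kernel of $Z\mapsto\chi_{Z,D}$. It therefore equals $\chi_{Z,D}(\tau_D)$ for some $\tau_D\in\mathbb F_2^r$.

**The strategy.** Duplicator maintains a consistent tuple on the pebbled blocks. After Spoiler lifts a pair, she restricts the tuple to the blocks that remain pebbled, and extends it separately to each other block. Her bijection fixes every $p_j$, and acts on each block $C$ by $x\mapsto x+\tau_C$. Wherever Spoiler places the pair, the tuple on the pebbled blocks is consistent.

Equality, non-adjacency within blocks, and adjacency to the $p_j$ are preserved. Finally, suppose $\Gamma_{ab}\ne0$ for ports $a,b$ at pebbled blocks $C,D$. Then $\{a,b\}\in\mathcal Z(\{C,D\})$, and (4) gives
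$$
B^\omega_{ab}\,\chi_a(x+\tau_C)\,\chi_b(y+\tau_D)=\Gamma_{ab}\,\chi_a(x)\,\chi_b(y).
$$
So adjacency between pebbled blocks is preserved as well, and Duplicator wins. This completes the proof of Theorem 3. ∎
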